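# The Worst Case of Profile Maximum Likelihood Is Its Typical Case

Claude

*Autonomous unpublished manuscript*

## Abstract

Hao and Orlitsky proved that profile maximum likelihood (PML) is min-max optimal for sorted distributions and for Lipschitz additive properties. They asked how it compares with the empirical estimator instance by instance. We show that it loses by a polynomial factor on ordinary instances. Let the alphabet size $k$ and the sample size $n$ satisfy $k^{1+\eta}\le n\le k^{3-\eta}$. The following hold for the Zipf and geometric distributions in their experiments, and for all but a vanishing fraction of the simplex.

**Distribution estimation** The sorted $\ell_1$ error of PML is $\Omega(\sqrt{k/(n\log n)})$, which matches its worst-case rate up to a constant factor.

**Empirical estimation** The empirical distribution has polynomially smaller error. For $n\le k^{5/3}$, its error is at most the square of PML's, up to logarithmic factors.

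**Property estimation** A polynomial gap remains for a single Lipschitz additive property that is fixed before sampling.

The loss comes from exact optimization. It affects every coordinatewise maximizer of the profile likelihood, while a suitably chosen approximate PML avoids it.

## 1 Introduction

### 1.1 Distributions and their shapes

Let $\Delta_{\mathcal X}$ be the set of distributions over $\mathcal X=\{1,\dots,k\}$. The *sorted $\ell_1$ distance* $\ell_1^<(p,q)$ is the least $\ell_1$ distance between $p$ and a relabeling of $q$. An *additive property* has the form $f(p)=\sum_xf(p(x))$ with $f(0)=0$. If $f(z)/z$ is $1$-Lipschitz in $\log z$, then the property is $1$-Lipschitz under the relative earth-mover distance, as required in [1].

We study distributions whose probabilities are spread according to a density. A sequence of distributions $p$, indexed by $k$, is *smooth with shape $\varpi$* if $p(x)=s_x/S$, where $S=\sum_xs_x$ and the weights $s_x>0$ satisfy three conditions.

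- **(S1)** $\varpi$ is a fixed probability density on $(0,\infty)$ with $\int s\,|d\varpi(s)|<\infty$. It is positive and infinitely differentiable on a neighborhood of some interval $[s_-,s_+]$, where $0<s_-<s_+$.
- **(S2)** For every interval $J$, the count $N(J)=|\{x:s_x\in J\}|$ satisfies
$$\Big|N(J)-k\int_J\varpi\Big|\le\log k\cdot\Big(N(J)+k\int_J\varpi\Big)^{1/2}.$$
- **(S3)** $\int s^{7/4}\varpi(s)\,ds<\infty$ and $\sum_xs_x^{7/4}=O(k)$.

These conditions imply $S=\Theta(k)$. Here are three examples.

- **Zipf** For $0<a<4/7$, the weights $s_x=(x/k)^{-a}$ have shape $a^{-1}s^{-1-1/a}$ on $[1,\infty)$.
- **Geometric** The weights $s_x=(1-1/k)^x$ have shape $1/s$ on $[1/e,1]$.
- **Typical** A uniformly random point of $\Delta_{\mathcal X}$ has independent exponential weights, with shape $e^{-s}$.

In the first two examples, the left side of (S2) is $O(1)$. In the third, (S2) and (S3) hold with probability $1-o(1)$. This follows from the law of large numbers and from the Chernoff bound applied to intervals between the $j/k$-quantiles.

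### 1.2 Profile maximum likelihood

Given an i.i.d. sample $X^n\sim p$, let $\mu_x$ count the occurrences of $x$. The *empirical distribution* is $p_\mu(x)=\mu_x/n$. The *profile* $\varphi$ records, for each $y$, the number $\varphi_y$ of symbols with $\mu_x=y$.

Write $q(\varphi)$ for the probability of this profile under $q$. A *PML* distribution $p_\varphi$ maximizes $q(\varphi)$ over $\Delta_{\mathcal X}$ [2]. A *$\beta$-approximate PML* attains at least $\beta$ times the maximum [3].

We call $q$ a *coordinatewise PML* if $q(\varphi)>0$ and this value cannot be increased by changing one entry of $q$ and renormalizing. Every PML is a coordinatewise PML.

### 1.3 Problem of interest

The guarantees in [1] are worst-case. The experiments there suggest more: on several natural distributions, a PML algorithm tracks the empirical estimator run on a larger sample. The paper ends by proposing an instance-by-instance study of this comparison.

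We therefore ask whether the worst-case error bound for PML can be improved on natural instances, and whether PML is at least comparable to the empirical estimator on the same sample. Both answers are negative.

## 2 New results and implications

### 2.1 New results

Fix $\eta\in(0,1)$ and let $k\to\infty$. In Theorems 1 to 3, $p$ is smooth and
$$k^{1+\eta}\le n\le k^{3-\eta}.$$
Implied constants depend only on $\eta$, the shape, and the constant in (S3).

#### Distribution estimation

**Theorem 1.** *With probability $1-o(1)$, every coordinatewise PML $q$ satisfies*
$$\ell_1^<(q,p)=\Omega\Big(\sqrt{\frac{k}{n\log n}}\Big).$$

**Theorem 2.** *The empirical distribution satisfies*
$$\mathbb E\,\ell_1^<(p_\mu,p)=O\Big(\frac kn+\frac{\log k}{(nk)^{1/4}}\Big).$$

#### Additive property estimation

**Theorem 3.** *Fix any rule for choosing $p_\varphi$. There is a $1$-Lipschitz additive property $f$, depending on $n$ and $p$ but not on the sample, such that with probability at least $9/10$,*
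$$|f(p_\varphi)-f(p)|=\Omega\Big(\Big(\frac{k}{n\log n}\Big)^{3/4}\Big),$$
*whereas*
$$\mathbb E|f(p_\mu)-f(p)|=O\Big(\Big(\frac kn\Big)^{5/4}+\frac{\log k}{\sqrt n}\Big).$$

#### Approximate PML

Among all $e^{-4\sqrt n}$-approximate PML distributions, let $\hat p$ be one closest to $p_\mu$ in sorted $\ell_1$ distance.

**Proposition 4.** *For every $n$ and every $p\in\Delta_{\mathcal X}$, with probability at least $1-e^{-\sqrt n}$,*
$$\ell_1^<(\hat p,p)\le2\,\ell_1^<(p_\mu,p).$$

Section 3 compares these results with earlier work. Sections 4 to 7 prove them in order, with one lemma deferred to Appendix A. Section 8 lists open questions.

### 2.2 Implications

**Theorem 1** shows that the rate in [1, Theorem 5] cannot be improved on any smooth distribution. Han and Shiragur [4] extended that upper bound to our whole range of $n$. Hence the error of PML is $\Theta(\sqrt{k/(n\log n)})$ on almost all of the simplex.

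**Theorem 2** makes the gap polynomial throughout the range. At $n=k^{5/3}$, the error of PML is $\tilde\Theta(n^{-1/5})$ and the empirical error is $\tilde O(n^{-2/5})$. For accuracy $\varepsilon=k^{-a}$ with $0<a<2/3$, the empirical distribution needs $O(k/\varepsilon)$ samples. PML still fails with a small constant times $k/(\varepsilon^2\log k)$ samples.

**Theorem 3** shows that the gap does not rely on choosing a test function after seeing the data. Taking $\eta$ small, it rules out every bound of the form
$$\mathbb E|f(p_\varphi)-f(p)|\le n^{o(1)}\,\mathbb E|f(p_\mu)-f(p)|+n^{-\Omega(1)}$$
that is uniform over alphabets, distributions, and Lipschitz properties.

**Proposition 4** shows that an approximate maximizer can be polynomially more accurate than every exact one. The guarantees that [1] derives from the approximation factor alone also apply to $\hat p$.

## 3 Related work and comparisons

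### 3.1 Optimality and limitations of PML

Acharya et al. [3] proved PML optimal for four properties, and [1] extended this to Lipschitz additive properties and sorted distributions. The min-max rate for sorted distributions was determined in [5], and [4] showed that PML attains it at accuracies polynomially above $n^{-1/3}$. Below that threshold, Han [6] proved a worst-case loss of $\sqrt{\log n}$ for PML and other property-independent plug-in estimators.

### 3.2 Comparison I: Theorems 1 to 3 and earlier guarantees

The lower bound in [6] concerns $n\gg k^3$ and applies to a general class of estimators. Ours holds in the complementary range, where PML is min-max optimal. It applies to each smooth instance, and the loss is polynomial. A min-max argument cannot prove it, because the empirical distribution does better on all these instances simultaneously. We know of no earlier instance-wise lower bound for PML that matches its worst-case rate.

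The data-amplification estimators of [7, 8] are built separately for each property, and compete with the empirical estimator up to an additive term. For Lipschitz properties, [8, Theorem 3] allows the term $O(\sqrt{k/n}+n^{-0.49})$. Theorem 3 does not exclude a term of this size for PML. It shows that a term of order at least $(k/(n\log n))^{3/4}$ is necessary.

Our results are also consistent with the sorted-distance experiments in [1], which use $n\le4k$ and stop the optimization after thirty iterations.

### 3.3 Mixture likelihoods and permanents

The nonparametric maximum likelihood estimator (NPMLE) for Poisson mixtures is a convex relaxation of PML [9], and has been used to estimate sorted distributions [10]. Polyanskiy and Wu [11] used complex analysis to show that the NPMLE in common mixture models has few atoms. Local Hellinger bounds for the NPMLE appear in [12], and mean-field approximations of permutation mixtures in [13, 14].

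### 3.4 Comparison II: Theorem 1 and related techniques

From [11] we take the idea of treating fitted values as zeros of an analytic function. For the NPMLE, the optimality condition supplies that function directly. The profile likelihood is a permanent, so each fitted value satisfies a different equation.

Our main technical step, Lemma 3, reduces these equations to a single one with a sufficiently small error. It uses real-rootedness properties of permanents that are familiar from proofs of the van der Waerden conjecture [15, 16]. Lemma 4 is a mean-field statement in the spirit of [13, 14], but for parameters that depend on the data. The first step of Lemma 6 is a coarse analogue of the local bounds in [12].

## 4 Distribution estimation by PML

### 4.1 Proof outline of Theorem 1

We show that the entries of $q$ leave gaps covering a constant fraction of the smooth range. Let $m$ be the order of the number of symbols whose expected counts lie within one standard deviation of a given count.

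First, we express optimality through minors of a permanent. Second, we show that nearby fitted values are zeros of one entire function, up to an error of about $m^{-3/2}$. Third, if there are few gaps, this function must be small on a complex disk. Fourth, that forces a fixed oscillating statistic of the profile to be polynomially smaller than $\sqrt m$. Finally, the statistic fluctuates on the scale $\sqrt m$, so this outcome is unlikely.

### 4.2 Technical details

**Notation** Set
$$\kappa=n/S,\qquad m=k/\sqrt\kappa,\qquad L=\log m.$$
Then $\kappa\asymp n/k$, both $\kappa$ and $m$ are $n^{\Omega(1)}$, and $L\asymp\log n$.

Let $G=\sum_x\delta_{np(x)}$, and let $\bar G$ have density $(k/\kappa)\varpi(\theta/\kappa)$. Suppose that $0\le u\le1$ and that the superlevel sets of $u$ are intervals. Integrating (S2) over the levels gives
$$\Big|\int u\,d(G-\bar G)\Big|\le\log k\cdot\Big(\int u\,d(G+\bar G)\Big)^{1/2}.\tag{1}$$

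We choose three constants in order: a small absolute constant $c$, a small $\delta$, and a large $H$. Fix an integer $y_0\in[s_-\kappa,s_+\kappa]$, and put
$$\sigma=\sqrt{y_0},\qquad r_0=\sigma L^{1/4},\qquad r=\sigma\sqrt L,\qquad W_j=[y_0-jHr,\ y_0+jHr].$$

We write $A\lessapprox B$ for $A\le m^{o(1)}B$. A quantity is *negligible* if it can be made smaller than any prescribed power of $1/n$ by taking $H$ large. All estimates hold for large $k$, uniformly in $y_0$ and in the coordinatewise PML. Sums over $y$ range over integers, and $\nabla$ is the forward difference in $y$.

For complex $z$, let $P_z(y)=e^{-z}z^y/y!$, and let $P'_z$ be its derivative in $z$. For real $\theta$ and integer $y$ within $O(r)$ of $y_0$, Stirling's formula and Fourier inversion give
$$P_\theta(y)\asymp\sigma^{-1}e^{-(y-\theta)^2/(2\sigma^2)},\qquad|\nabla^jP_\theta(y)|=O(\sigma^{-j-1})\quad(j\le2).\tag{2}$$
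If $Y\ge0$ satisfies $\mathbb Et^Y\le e^{\theta(t-1)}$ for all $t>0$, the Chernoff bound gives
$$\Pr(|\sqrt Y-\sqrt\theta|\ge a)\le2e^{-a^2}.\tag{3}$$
This applies in particular to Poisson and binomial variables with mean $\theta$.

**The sample** Define $\bar g=\int P_\theta\,d\bar G(\theta)$ and $\nu=\varphi-\bar g$. On $W_6$ we have $\bar g\asymp m/\sigma$.

**Lemma 1.** *With probability $1-o(1)$, every interval $J\subseteq W_6$ satisfies $|\sum_{y\in J}\nu(y)|\le\sqrt m\,L^2$.*

*Proof.* By (S2), each interval of length $\sigma$ in the smooth range has $G$-mass $\Theta(m)$. By (3), for each $t\in W_6$, the indicators $\mathbf 1_{\mu_x>t}$ therefore have total variance $O(m)$. They are negatively associated [17]. Bernstein's inequality and a union bound over $t$ show that every sum $\sum_{y\in J}\varphi_y$ is within $O(\sqrt mL)$ of its mean.

Replacing binomial laws by Poisson laws changes this mean by at most $\sum_xp(x)=1$ [18]. The function $\theta\mapsto\sum_{y\in J}P_\theta(y)$ is unimodal, and its integral against $G+\bar G$ is $O(m\sqrt L)$. By (1), replacing $G$ by $\bar G$ costs $O(\sqrt mL^{5/4})$. ∎

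Lemmas 2 to 6 are deterministic statements on the event of Lemma 1.

**Optimality conditions** Let $q$ be a coordinatewise PML. Put $\lambda_i=nq(i)$ and $a_i=P_{\lambda_i}$. We call $i$ a *row*, located at $\lambda_i$. For sequences $u_1,\dots,u_k$, define
$$\operatorname{Per}(u_1,\dots,u_k)=\sum_\pi\prod_iu_i(\mu_{\pi(i)}),$$
where $\pi$ ranges over permutations of $\mathcal X$.

If a nonnegative vector $\theta$ has sum $t>0$, then $\operatorname{Per}(P_{\theta_1},\dots,P_{\theta_k})$ is a constant times $e^{-t}t^n$ times the profile probability under $\theta/t$. Since $e^{-t}t^n$ is largest at $t=n$, changing one $\lambda_i$ cannot increase $Z=\operatorname{Per}(a_1,\dots,a_k)>0$.

Let $\Lambda_i(u)$ be this permanent with $a_i$ replaced by $u$, divided by $Z$. For distinct rows, define $\Lambda_{ij}(u,v)$ and $\Lambda_{ijl}(u_1,u_2,u_3)$ in the same way. These forms are symmetric and multilinear. Optimality gives
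$$\Lambda_i(P_\theta)\le1\quad(\theta\ge0),\qquad\Lambda_i(a_i)=1,\qquad\Lambda_i(P'_{\lambda_i})=0\quad(\lambda_i>0).\tag{4}$$

Draw $\pi$ with probability proportional to its term in $Z$, and set $Y_i=\mu_{\pi(i)}$. Probabilities involving the $Y_i$ refer only to this auxiliary draw. We have $\sum_i\Pr(Y_i=y)=\varphi_y$. For rows at positive locations,
$$\Lambda_i(u)=\mathbb E\frac u{a_i}(Y_i),\qquad\Lambda_{ij}(u,v)=\mathbb E\Big[\frac u{a_i}(Y_i)\frac v{a_j}(Y_j)\Big].$$
Thus (4) gives $\mathbb Et^{Y_i}\le e^{\lambda_i(t-1)}$ and $\mathbb EY_i=\lambda_i$. Both also hold when $\lambda_i=0$. In particular, (3) applies to every $Y_i$. Taking $t=|z|^2/\lambda_i^2$ gives
$$\mathbb E\Big|\frac{P_z}{a_i}(Y_i)\Big|^2\le\exp\Big(\frac{|z-\lambda_i|^2}{\lambda_i}\Big)\qquad(z\in\mathbb C,\ \lambda_i>0).\tag{5}$$

Let $g=\sum_ia_i$ be the fitted profile.

**Lemma 2.** *There are $O(m\sqrt L)$ rows in $W_5$, and $\Omega(m)$ rows within $r_0$ of each point of $W_4$. On $W_3$,*
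$$m/\sigma\lessapprox g,\qquad|\nabla^jg|+|\nabla^j\bar g|\lessapprox m\sigma^{-j-1}\quad(j\le2).$$

*Proof.* A row in $W_5$ has $Y_i\in W_6$ with probability at least $1/2$, and $\sum_{W_6}\varphi_y=O(m\sqrt L)$. This proves the upper bound.

For $\xi\in W_4$, Lemma 1 gives $\sum_i\Pr(|Y_i-\xi|\le\sigma)=\Omega(m)$. By (3), rows of $W_5$ farther than $r_0$ from $\xi$ contribute $O(m\sqrt Le^{-\sqrt L/6})=o(m)$. Rows outside $W_5$ contribute negligibly. This proves the lower bound. The remaining claims follow from (2) and (3). ∎

**A common equation** Write $A\preceq B$ if $A\le m^{Cc^2+o(1)}B$ for an absolute constant $C$. In the next lemma only, $c$ may depend on $k$.

**Lemma 3.** *Let $\xi\in W_4$ and $10L^{-1/4}\le c\le1/10$. Call a row near if $|\lambda_i-\xi|\le cr$, and let*
$$\|u\|^2=\max_{i\text{ near}}\mathbb E\Big|\frac u{a_i}(Y_i)\Big|^2.$$

*(a) For all near rows $i,j$ and all sequences $u$, we have $|\Lambda_i(u)-\Lambda_j(u)|\preceq\|u\|/m$.*

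*(b) There are a row within $r_0$ of $\xi$, labeled $1$, and an entire function $F$, real on the real axis, such that with $h(z)=\Lambda_1(P_z)$,*
$$\begin{aligned}
|F(\lambda_i)|&\preceq m^{-3/2}&&\text{for every near row }i,\\
|F(z)-\sigma h'(z)(2-h(z))|&\preceq m^{-1}&&\text{for }|z-\xi|\le cr,\\
|F(z)|&\le m^2&&\text{for }|z-\xi|\le r.
\end{aligned}$$

The proof is in Appendix A. Part (a) determines the law of $Y_i$ up to a small error. Below, $\mathbf 1_y$ is the indicator sequence of $y$, so that $\Pr(Y_i=y)=a_i(y)\Lambda_i(\mathbf 1_y)$.

**Lemma 4.** *Every row $i$ in $W_4$ satisfies*
$$\sum_{y\in W_3}a_i(y)\Big|\Lambda_i(\mathbf 1_y)-\frac{\varphi_y}{g(y)}\Big|\lessapprox\frac1m.$$

*Proof.* Split $W_3$ into $O(\sqrt L)$ blocks of length at most $\sigma$. For each block $J$, choose a row $j(J)$ within $r_0$ of its center. Put $\bar\Lambda(y)=\Lambda_{j(J)}(\mathbf 1_y)$ for $y\in J$.

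Consider the segment from $\lambda_i$ to the center of $J$. By Lemma 2, we can join $i$ to $j(J)$ by a chain of $O(L^{1/4})$ rows, each within $r_0$ of this segment, with steps of length at most $3r_0$. Apply Lemma 3(a) to each step, with $c=10L^{-1/4}$ and $\xi$ on the segment.

By (2), every near row $l$ in these applications satisfies $a_i\le e^{O(L^{3/4})}a_l$ on $J$. So $\|u\|\lessapprox1$ whenever $u$ is supported on $J$ and $|u|\le a_i$. Choosing the signs of $u$ and summing over blocks gives
$$\sum_{y\in W_3}a_i(y)|\Lambda_i(\mathbf 1_y)-\bar\Lambda(y)|\lessapprox1/m.\tag{6}$$

Now sum (6) over the $m^{1+o(1)}$ rows in $W_4$. The other rows contribute negligibly to both $\varphi$ and $g\bar\Lambda$ on $W_3$, by (3) and the bound $\bar\Lambda\le1/a_{j(J)}\le n$. Hence $\sum_{W_3}|\varphi-g\bar\Lambda|\lessapprox1$. Since $a_i/g\lessapprox1/m$, we may replace $\bar\Lambda$ by $\varphi/g$ in (6). ∎

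**Few gaps force a small residual** Divide the positive axis into *cells* of length
$$w=\delta\sqrt{\kappa/L}.$$
A cell is *empty* if it contains no $\lambda_i$. Call $q$ *spread at $y_0$* if the empty cells contained in $W_3$ have total length at most $\delta r$. Define
$$\rho=(\varphi/g-1)\mathbf 1_{W_3},\qquad D(z)=\sum_y\rho(y)P_z(y),\qquad\psi_0=\frac{c\sqrt L}{2\sigma}.$$
Lemma 2 gives the crude bound $|\rho|\le n$.

**Lemma 5.** *There is an absolute constant $C_0$ such that the following holds when $c$, and then $\delta$, are small enough. If $q$ is spread at $y_0$, then*
$$|D(\theta e^{\mathrm i\psi})|\le m^{-1+C_0c^2}\qquad(\theta\in W_2,\ |\psi|\le\psi_0).$$

*Proof.* We use two classical inequalities for a real polynomial of degree $d$ [19].

- *Remez:* if its modulus is at most $1$ on an interval outside a subset of relative measure $\epsilon\le1/2$, then it is at most $e^{O(d\sqrt\epsilon)}$ on the whole interval.
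- *Bernstein:* if its modulus is at most $1$ on an interval, then it is at most $(1+\sqrt2)^d$ on the disk with that diameter.

Apply Lemma 3 with $\xi=\theta$. Let $Q$ be the Taylor polynomial of $F$ at $\theta$ of degree $d=\lceil5L/\log(1/c)\rceil$. Cauchy's estimates give $|F-Q|\le m^{-2}$ on the disk $|z-\theta|\le cr$. For small $c$, it follows that $|Q(\lambda_i)|\le m^{-1.4}$ at every near row.

The part of $[\theta-cr,\theta+cr]$ where $|Q|>m^{-1.4}$ consists of at most $d+1$ intervals. None contains a row, so each is covered by empty cells and at most two other cells. Their total length is at most $\delta r+2(d+1)w=O(\delta r)$.

For small $\delta$, Remez's inequality gives $|Q|\le m^{-1.3}$ on the whole interval. For small $c$, we have $(1+\sqrt2)^d\le m^{0.1}$. Therefore $|F|\le1/m$ on the disk.

By Lemma 3(b), the derivative of $(2-h)^2$ has modulus $\preceq1/(m\sigma)$ on this disk. Integrating from $\lambda_1$, where $h=1$, gives $|(2-h)^2-1|\preceq1/m$. By continuity, $2-h$ stays near $+1$, so $|h-1|\preceq1/m$.

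The point $z=\theta e^{\mathrm i\psi}$ lies in the disk. By (2), $|P_z|=e^{\theta(1-\cos\psi)}P_\theta\preceq a_1$ on $W_3$. Lemma 4 therefore gives
$$\Big|D(z)-\sum_{y\in W_3}(\Lambda_1(\mathbf 1_y)-1)P_z(y)\Big|\preceq1/m.$$
Extending the sum to all $y\ge0$ changes it negligibly, by (3), (5), and the Cauchy–Schwarz inequality. The extended sum equals $h(z)-1$. ∎

**An oscillating statistic** Take $c$ small enough that also $(C_0+1)c\le1/8$. Set
$$b=c/24,\qquad\alpha=by_0,\qquad U=(1+c/2)L,\qquad\omega=\sqrt U/\sigma.$$
Consider a Gamma density multiplied by an oscillating factor, and its Poisson mixture:
$$v(\theta)=\frac{b^\alpha\theta^{\alpha-1}e^{-(b-\mathrm i\omega)\theta}}{\Gamma(\alpha)},\qquad K(y)=\int_0^\infty v(\theta)P_\theta(y)\,d\theta=\frac{b^\alpha\,\Gamma(y+\alpha)}{\Gamma(\alpha)\,y!\,(1+b-\mathrm i\omega)^{y+\alpha}}.$$
The modulus of $K$ is dominated by a negative binomial law with mean $y_0$ and variance $(1+1/b)y_0$. Its total outside $W_3$ is negligible. On $W_3$, we have $K(y+1)/K(y)=1+O(\sqrt L/\sigma)$, and Stirling's formula gives
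$$|K(y)|=\frac{C_b+o(1)}\sigma\exp\Big(-\frac U{2(1+b)}-\frac{b(y-y_0)^2}{2(1+b)\sigma^2}\Big)\tag{7}$$
for a constant $C_b>0$.

We also need a consequence of smoothness. On $W_3$,
$$\bar g(y_0)/\bar g(y)=\Pi\big((y-y_0)/\sigma\big)+O(n^{-10})=1+o(1),\tag{8}$$
where $\Pi$ is a polynomial with bounded degree and coefficients.

To see this, write $\bar g(y)=(k/\kappa)\,\mathbb E\varpi(\Gamma_{y+1}/\kappa)$, where $\Gamma_{y+1}$ is a Gamma variable of shape $y+1$. Expand $\varpi$ at $y_0/\kappa$. Each further order gains a factor $O(r/\kappa)=n^{-\Omega(1)}$, and the moments of $\Gamma_{y+1}$ are polynomials in $y$. So $\bar g(y)/\bar g(y_0)$ is, up to $O(n^{-10})$, a polynomial of bounded degree that equals $1+n^{-\Omega(1)}$ on $W_3$. A truncated geometric series inverts it. The coefficients of $\Pi$ are bounded because $\Pi$ is bounded on $[-1,1]$.

Define the deterministic test function
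$$T(y)=\frac{K(y)}{|K(y_0)|}\cdot\frac{\bar g(y_0)}{\bar g(y)}\,\mathbf 1_{y\in W_3}.$$

**Lemma 6.** *If some coordinatewise PML is spread at $y_0$, then $|\sum_yT(y)\nu(y)|\le m^{1/2-c/10}$.*

*Proof.* On $W_3$,
$$\nu=\rho(g-\bar g)+\rho\bar g+(g-\bar g).\tag{9}$$
We test the three terms against $T$ in turn. Note that $g-\bar g$ is a mixture of the $P_\theta$ under a signed measure. Its total variation is $m^{1+o(1)}$ or less on $W_4$, and at most $2k$ overall.

*Step 1: the term $\rho(g-\bar g)$.* Put
$$\zeta=(1-\bar g/g)\mathbf 1_{W_3},\qquad\chi(y)=e^{-(y-y_0)^2/(2H\sigma^2)},\qquad X=\sum_y\chi g\zeta^2.$$
Then
$$\rho(g-\bar g)=\nu\zeta-g\zeta^2.\tag{10}$$

We have $\chi(y)=\mathbb Ee^{\mathrm i\tau(y-y_0)}$ for $\tau\sim N(0,1/(H\sigma^2))$, and $\Pr(|\tau|>\psi_0)$ is negligible. Also,
$$e^{\mathrm i\tau y}P_\theta(y)=e^{\theta(e^{\mathrm i\tau}-1)}P_{\theta e^{\mathrm i\tau}}(y),$$
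where the first factor on the right has modulus at most $1$. Lemma 5 thus gives $|\sum\chi\rho P_\theta|\le2m^{-1+C_0c^2}$ for $\theta\in W_2$. For other $\theta$ the sum is negligible, since $\chi$ is negligible outside $W_1$. Consequently,
$$\Big|\sum\chi\rho(g-\bar g)\Big|\lessapprox m^{C_0c^2}.\tag{11}$$

By Lemma 2,
$$\|\chi\zeta\|_2^2\lessapprox\sigma X/m,\qquad\|\nabla^2(\chi\zeta)\|_2\lessapprox\sigma^{-3/2}.$$
The jumps at the ends of $W_3$ are negligible. Every finitely supported sequence satisfies $\|\nabla u\|_2^2\le\|u\|_2\|\nabla^2u\|_2$. Together with Cauchy–Schwarz, this gives $\|\nabla(\chi\zeta)\|_1\lessapprox(X/m)^{1/4}$.

Summation by parts and Lemma 1 now give $|\sum\nu\chi\zeta|\lessapprox m^{1/4}X^{1/4}$. By (10) and (11), $X\lessapprox m^{C_0c^2}+m^{1/4}X^{1/4}$. Hence
$$X\lessapprox m^{1/3},\qquad\|\nabla(\chi\zeta)\|_1\lessapprox m^{-1/6},\qquad\|\chi\zeta\|_1\lessapprox\sigma m^{-1/3}.$$

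For $H\ge1+1/b$, we have $T/\chi=O(1)$ and $|\nabla(T/\chi)|\lessapprox1/\sigma$ within $W_3$. So $\|\nabla(T\zeta)\|_1\lessapprox m^{-1/6}$. Using (10) and summation by parts once more,
$$\Big|\sum T\rho(g-\bar g)\Big|\le\Big|\sum\nu T\zeta\Big|+O(X)\lessapprox m^{1/3}.$$

*Step 2: the term $\rho\bar g$.* By definition,
$$\sum T\rho\bar g=\frac{\bar g(y_0)}{|K(y_0)|}\int_0^\infty v(\theta)D(\theta)\,d\theta.$$
By (7), the prefactor is $O(me^{U/2})=O(m^{3/2+c/4})$. Since $D(z)$ is $e^{-z}$ times a polynomial, we may rotate the ray of integration by $\psi_0$. On the new ray,
$$|v(\theta e^{\mathrm i\psi_0})|=|v(\theta)|\exp\big(\theta b(1-\cos\psi_0)-\theta\omega\sin\psi_0\big).$$

For $\theta\in W_2$, the exponential is at most $m^{c^2-c/2}$, and Lemma 5 bounds $D$. For other $\theta$, use
$$|D(\theta e^{\mathrm i\psi_0})|\le ne^{\theta(1-\cos\psi_0)},\qquad(1+b)(1-\cos\psi_0)\le\omega\sin\psi_0.$$
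That part of the integral is at most $n\int_{\theta\notin W_2}|v|$, which is negligible. Therefore
$$\Big|\sum T\rho\bar g\Big|=O\big(m^{1/2-c/4+(C_0+1)c^2}\big)=O(m^{1/2-c/8}).$$

*Step 3: the term $g-\bar g$.* For $\theta\notin W_4$, the sum $\sum TP_\theta$ is negligible. For $\theta\in W_4$, (8) gives
$$\sum TP_\theta=\frac1{|K(y_0)|}\sum_{y\ge0}K(y)\,\Pi\Big(\frac{y-y_0}\sigma\Big)P_\theta(y)+O(n^{-10}).$$
We bound the last sum by Parseval's identity. The transform of $K$ is
$$\sum_yK(y)e^{\mathrm ity}=\Big(\frac b{b-\mathrm i\omega+1-e^{\mathrm it}}\Big)^\alpha.$$
Its modulus is at most $1$. For $|t|\le L^{2/3}/\sigma$, the modulus is
$$(1+o(1))\exp\Big(-\frac{y_0t^2}2-\frac{y_0(\omega+t)^2}{2b}\Big).$$

For the other factor, apply Cauchy's formula on the circle $|\tau|=1/\sigma$ to
$$\sum_ye^{\tau(y-y_0)-\mathrm ity}P_\theta(y)=\exp\big(-\tau y_0+\theta(e^{\tau-\mathrm it}-1)\big).$$
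This bounds the transform of $\Pi P_\theta$ by $\exp(-\theta(1-\cos t)+O(\sqrt L+\sigma|t|))$. The bound is $\lessapprox e^{-y_0t^2/2}$ for $|t|\le L^{2/3}/\sigma$, and is negligible on the rest of the period.

Since $\min_t\{t^2+(\omega+t)^2/(2b)\}=\omega^2/(1+2b)$, the sum has modulus $\lessapprox\sigma^{-1}e^{-U/(1+2b)}$. By (7),
$$\Big|\sum TP_\theta\Big|\lessapprox e^{-U(1/2-2b)}\le m^{-1/2-c/8}.$$
Integrating over $\theta$ gives $|\sum T(g-\bar g)|\lessapprox m^{1/2-c/8}$. The three steps and (9) prove the lemma. ∎

**Fluctuations of the statistic** We now return to the randomness of the sample.

**Lemma 7.** $\Pr\big(|\sum_yT(y)\nu(y)|\le m^{1/2-c/10}\big)=o(1)$.

*Proof.* The statistic is $\sum_xT(\mu_x)$ minus a constant. By (S2), we can form $\Theta(m)$ disjoint pairs $(x,x')$ with
$$np(x)\in[y_0,y_0+\sigma],\qquad np(x')\in[y_0+\sigma L,\ y_0+\sigma L+\sigma].$$
Condition on the total count of each pair and on all other counts. The pairs then split independently according to binomial laws.

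Fix a large constant $C$, and call a pair *regular* if its total is within $C\sigma$ of its mean. By Chebyshev's and Markov's inequalities, at least half the pairs are regular with probability $1-O(C^{-2})$.

In a regular pair, $(\mu_x-y_0)/\sigma$ is asymptotically normal with mean $O(C)$ and variance $1/2$. Also $\mu_{x'}\notin W_3$ with probability $1-o(1)$. By (7) and (8), $|T(\mu_x)+T(\mu_{x'})|$ has conditional variance $\Omega_C(1)$.

The variance of a complex variable is at least that of its modulus. So the real or the imaginary part of the statistic has conditional variance $\Omega_C(m)$. The summands are bounded, and the Berry–Esseen theorem bounds the conditional probability by $O_C(m^{-c/10})$. Let $k\to\infty$ and then $C\to\infty$. ∎

**Final analysis** The preceding lemmas locate many gaps.

**Lemma 8.** *With probability $1-o(1)$, every coordinatewise PML leaves $\Omega(\kappa/w)$ cells in $[s_-\kappa,s_+\kappa]$ empty.*

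*Proof.* Choose $\Theta(\sqrt{\kappa/L})$ centers $y_0$ whose windows $W_3$ are disjoint and lie in this interval. By Lemmas 1, 6, and 7, for each center, the probability that some coordinatewise PML is spread there is $o(1)$. By Markov's inequality, with probability $1-o(1)$ this happens at no more than half the centers. Each remaining center contributes empty cells of total length $\Omega(\sqrt{\kappa L})$. ∎

By (S2), the middle third of each cell in this range contains $\Theta(kw/\kappa)$ of the values $np(x)$. If the cell is empty, each such value is at least $w/3$ from every $\lambda_i$. Hence $\Omega(k)$ symbols incur error at least $w/(3n)$ under every relabeling, and
$$\ell_1^<(q,p)=\Omega(kw/n)=\Omega\Big(\sqrt{\frac k{n\log n}}\Big).$$
This proves Theorem 1.

## 5 Empirical estimation: Proof of Theorem 2

In this section and the next, rescale $G$ and $\bar G$ by $1/n$ and restrict them to $[0,1]$. Inequality (1) still holds. Define
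$$E(t)=|\{x:p_\mu(x)>t\}|-|\{x:p(x)>t\}|,$$
so that $\ell_1^<(p_\mu,p)=\int_0^1|E(t)|\,dt$.

For $z\in[0,1]$, let $\hat z$ be a binomial $(n,z)$ variable divided by $n$. Put
$$e_t(z)=\Pr(\hat z>t)-\mathbf 1_{z>t},\qquad V(t)=\int|e_t|\,d(G+\bar G).$$
Then $\mathbb EE(t)=\int e_t\,dG$. Negative association gives $\operatorname{Var}E(t)\le V(t)$. Applying (1) to the positive and negative parts of $e_t$, we obtain
$$\big(\mathbb EE(t)^2\big)^{1/2}\le\Big|\int e_t\,d\bar G\Big|+3\log k\cdot\sqrt{V(t)}.\tag{12}$$

**Fluctuation** The quantity $|e_t(z)|$ is the probability that $t$ separates $z$ from $\hat z$. Since $n\ge k$, Cauchy–Schwarz and the binomial moment bounds give
$$\int_0^1|e_t(z)|(1+kt)^{5/4}dt\le\mathbb E\big[|\hat z-z|(1+kz+k\hat z)^{5/4}\big]=O\Big(\frac{(1+kz)^{7/4}}{\sqrt{nk}}\Big).$$
By (S3), $\int V(t)(1+kt)^{5/4}dt=O(\sqrt{k/n})$. Since $\int_0^1(1+kt)^{-5/4}dt\le4/k$, a second use of Cauchy–Schwarz gives $\int\sqrt V=O((nk)^{-1/4})$.

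**Bias** First replace $\bar G$ by Lebesgue measure on $[0,a]$. Let $U_{(j)}$ be the $j$th order statistic of $n$ uniform variables, where $j=\lfloor nt\rfloor+1$. Then
$$\int_0^ae_t(z)\,dz=\mathbb E(a-U_{(j)})_+-(a-t)_+.$$
Since $\mathbb EU_{(j)}\le t+1/n$, Jensen's inequality bounds this from below by $-\mathbf 1_{t<a}/n$. Its integral over $t$ is zero, because $\mathbb E\hat z=z$. Its $L^1$ norm in $t$ is therefore at most $2a/n$.

The density of $\bar G$ is $kS\varpi(Sz)$. By (S1), $\bar G$ is a signed mixture of Lebesgue measures on intervals $[0,a]$, with a mixing measure $\Xi$ satisfying $\int a\,d|\Xi|(a)=O(k)$. Thus
$$\int_0^1\Big|\int e_t\,d\bar G\Big|\,dt=O(k/n).$$
Integrating (12) proves the theorem.

## 6 Lipschitz-property estimation: Proof of Theorem 3

For each cell $J\subseteq[s_-\kappa,s_+\kappa]$, define the tent function
$$f_J(z)=\operatorname{dist}(nz,\mathbb R\setminus J)/(2n).$$
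Let $f=\sum_J\epsilon_Jf_J$, where the $\epsilon_J$ are independent random signs. Then $|f'|\le1/2$ and $|f(z)|\le z/2$. So $f(z)/z$ is $1$-Lipschitz in $\log z$.

**PML plug-in** Fix a sample for which the conclusion of Lemma 8 holds. Each of the $\Omega(\kappa/w)$ empty cells satisfies
$$f_J(p)-f_J(p_\varphi)=f_J(p)=\Omega\Big(\frac{kw}\kappa\cdot\frac wn\Big)=\Omega\big((w/\kappa)^2\big).$$

We use the Erdős–Littlewood–Offord inequality [20]. If $N$ coefficients of a randomly signed sum have modulus at least $a$, then the sum lies in a given interval of length $t$ with probability $O((1+t/a)/\sqrt N)$.

It follows that, with joint probability at least $0.99$ over the signs and the sample,
$$|f(p_\varphi)-f(p)|=\Omega\big((w/\kappa)^{3/2}\big)=\Omega\Big(\Big(\frac k{n\log n}\Big)^{3/4}\Big).$$
For at least nine tenths of the sign choices, this holds with probability at least $9/10$ over the sample.

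**Empirical plug-in** Let $I=[s_-/S,s_+/S]$, which has length $O(1/k)$. For $t\in I$, (S2) and (3) give $V(t)=O(m)$. Also,
$$\int e_t\,d\bar G=\mathbb E\,\bar G((U_{(j)},1])-\bar G((t,1])=O(k^2/n).$$
This follows from Taylor's formula. Near $I$, the density of $\bar G$ is $O(k^2)$ and its derivative is $O(k^3)$. The variable $U_{(j)}-t$ has mean $O(1/n)$, second moment $O(1/(nk))$, and exponentially small tails on the scale $1/k$.

Since $|f_J(p_\mu)-f_J(p)|\le\int_{J/n}|E(t)|\,dt$, averaging over the signs and using (12) gives
$$\mathbb E\big(f(p_\mu)-f(p)\big)^2\le\frac wn\int_I\mathbb EE(t)^2\,dt=O\Big(\frac w{nk}\Big(\frac{k^4}{n^2}+m\log^2k\Big)\Big)=O\Big(\Big(\frac kn\Big)^{5/2}+\frac{\log^2k}n\Big).$$
At least half of the sign choices have mean squared error at most twice this average. Some choice therefore satisfies both claims of the theorem.

## 7 Approximate PML: Proof of Proposition 4

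We use the counting argument of [3]. There are at most $e^{3\sqrt n}$ profiles, so $p(\varphi)\ge e^{-4\sqrt n}$ with probability at least $1-e^{-\sqrt n}$. On this event, $p$ is itself an $e^{-4\sqrt n}$-approximate PML. Hence $\ell_1^<(\hat p,p_\mu)\le\ell_1^<(p,p_\mu)$, and the triangle inequality finishes the proof.

## 8 Conclusion and future directions

For $k^{1+\eta}\le n\le k^{3-\eta}$, the worst-case sorted $\ell_1$ rate of PML is also its rate on every smooth distribution. The empirical distribution, and an approximate PML chosen close to it, are polynomially more accurate there.

Three questions remain. Our proof does not cover $n=k^{1+o(1)}$, where the two rates suggest a crossover near $n=k\log k$. The property in Theorem 3 is constructed for the purpose, so the theorem does not decide the comparison for a classical property such as entropy. Finally, it would be useful to know whether some approximate PML competes, in sorted distance and on every instance, with the empirical distribution of $\Omega(n\log n)$ samples.

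## A Proof of Lemma 3

We write $O^*(A)$ for a quantity whose modulus is $\preceq A$. By (5), $\|P_z\|\preceq1$ for $|z-\xi|\le3cr$. Cauchy's formula then gives $\|\sigma P'_z\|\preceq1$ for $|z-\xi|\le2cr$.

**Real zeros** Let $u$ be a real sequence and $a$ a positive one. The polynomials
$$t\mapsto\Lambda_{ij}(u+ta,u+ta),\qquad t\mapsto\Lambda_{ijl}(u+ta,u+ta,u+ta)$$
have only real zeros.

Indeed, up to a positive factor, each is obtained from $z_1\cdots z_k$ by differentiating in the direction of every remaining row and then substituting $z_x=(u+ta)(\mu_x)$. Differentiation in a nonnegative direction preserves the absence of zeros in $\{\operatorname{Im}z_x>0\text{ for all }x\}$, unless the result vanishes identically (see [16]). The latter is excluded by $Z>0$.

**Choosing two rows** By Lemma 2, some interval $I$ of length $\sigma/L$ within $r_0$ of $\xi$ contains $M\ge m^{1-o(1)}$ rows. For distinct rows $i,j$ in $I$, define
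$$B_{ij}(u,v)=\frac{\Lambda_i(u)\Lambda_i(v)}{\Lambda_i(a_j)}-\Lambda_{ij}(u,v).$$
Note that $\Lambda_{ij}(u,a_j)=\Lambda_i(u)$ and $\Lambda_{ij}(u,a_i)=\Lambda_j(u)$. The quadratic above, with $a=a_j$, has nonnegative discriminant. So $B_{ij}$ is positive semidefinite. Also $B_{ij}(a_j,\cdot)=0$.

For real $u$, put $X_i=(u/a_i)(Y_i)$ and $V(u)=\max_{\lambda_i\in I}\mathbb EX_i^2$. Direct substitution gives
$$-\operatorname{Cov}(X_i,X_j)=B_{ij}(u,u)-\Lambda_i(u)B_{ij}(u,a_i).$$
By Cauchy–Schwarz for $B_{ij}$,
$$B_{ij}(u,u)\le-2\operatorname{Cov}(X_i,X_j)+V(u)B_{ij}(a_i,a_i).$$
Average over ordered pairs and use $\operatorname{Var}(\sum_iX_i)\ge0$. With $\bar B=\operatorname{avg}B_{ij}(a_i,a_i)$, we get
$$\operatorname{avg}B_{ij}(u,u)\le V(u)\Big(\frac2{M-1}+\bar B\Big).\tag{13}$$

On the other hand,
$$B_{ij}(a_i,a_i)=B_{ij}(a_i-a_j,a_i-a_j)\le|I|\int_IB_{ij}(P'_\theta,P'_\theta)\,d\theta.$$
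By (5) and Cauchy's formula, $V(P'_\theta)=O(\sigma^{-2})$ on $I$. So (13) gives $\bar B\le O(L^{-2})(2/(M-1)+\bar B)$. Hence $\bar B=o(1/M)$, and the right side of (13) is at most $3V(u)/M$.

Extend $B_{ij}$ bilinearly to complex sequences, and set $[u]_{ij}^2=B_{ij}(u,\bar u)$. The average of $[u]_{ij}^2$ over pairs is at most $6\|u\|^2/M$.

Fix any sequence $u_0$ with $\|u_0\|\le1$. Consider the sum of $[u_0]_{ij}^2$ and the mean of $[P_z]_{ij}^2$ over the circle $|z-\xi|=3cr$. Choose a pair for which this sum is at most its average over pairs. Label the pair $1,2$ and write $[\cdot]=[\cdot]_{12}$.

Call $u$ *tame* if $\|u\|\preceq1$ and $[u]\preceq m^{-1/2}$. Then $u_0$ is tame. By Cauchy's formula, so are $P_z$ and $\sigma P'_z$ for $|z-\xi|\le2cr$. By (4),
$$0\le\frac1{\Lambda_1(a_2)}-1\le\frac1{\Lambda_1(a_2)}-\Lambda_2(a_1)=[a_1]^2\preceq\frac1m.$$
Consequently, all tame $u,v$ satisfy
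$$\Lambda_{12}(u,v)=\Lambda_1(u)\Lambda_1(v)+O^*(1/m).\tag{14}$$

**Adding a third row** Let $i\notin\{1,2\}$ be a near row, and put $\gamma=\Lambda_{12}(a_i,a_i)$. The function $\log(a_i/a_j)$ is affine and $\mathbb EY_j=\lambda_j$. Jensen's inequality therefore gives
$$\gamma\ge\exp\Big(-\sum_{j=1,2}\frac{(\lambda_i-\lambda_j)^2}{\lambda_i}\Big),\qquad\text{so}\quad1/\gamma\preceq1.$$

Consider the space of real sequences $u$ with $\Lambda_{12}(u,a_i)=0$. For such $u$, the cubic above, with $a=a_i$, is
$$\gamma t^3+3\Lambda_{12}(u,u)\,t+\Lambda_{12i}(u,u,u).$$
Its zeros are real, so its discriminant is nonnegative. Together with the definition of $B_{12}$, this gives
$$0\le-\Lambda_{12}(u,u)\le[u]^2,\qquad|\Lambda_{12i}(u,u,u)|\le2\gamma^{-1/2}[u]^3.$$
By Cauchy–Schwarz and polarization, on this space we have
$$|\Lambda_{12}(u_1,u_2)|\le[u_1][u_2],\qquad|\Lambda_{12i}(u_1,u_2,u_3)|\le9\gamma^{-1/2}[u_1][u_2][u_3].$$

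For a general real tame $u$, put $t(u)=\Lambda_{12}(u,a_i)/\gamma$. Then $|t(u)|\preceq1$, and $u-t(u)a_i$ is a tame element of this space. Expanding by multilinearity, all real tame $u_1,u_2,u_3$ satisfy
$$\Lambda_{12i}(u_1,u_2,u_3)=\gamma\prod_{j=1}^3t(u_j)+O^*\Big(\frac1m\sum_{j=1}^3|t(u_j)|+m^{-3/2}\Big).\tag{15}$$

**Part (a)** We have $\Lambda_i(u)=\Lambda_{12i}(u,a_1,a_2)$ and $\Lambda_1(u)=\Lambda_{12i}(u,a_i,a_2)$. Since $t(a_i)=1$, (15) gives
$$\Lambda_i(u)=t(a_1)\Lambda_1(u)+O^*(1/m)$$
for real tame $u$. Here $t(a_1)\ge0$.

Taking $u=a_1$ and using (4) gives $t(a_1)\le1+O^*(1/m)$. Taking $u=a_i$ gives $1\le t(a_1)+O^*(1/m)$. Therefore
$$\Lambda_i(u)=\Lambda_1(u)+O^*(1/m).\tag{16}$$
For $i=2$, this follows from (14) with $v=a_1$. It extends to complex tame $u$ by taking real and imaginary parts. Applying it to $u_0$, which was arbitrary, proves (a).

**Part (b)** Define
$$F(z)=\sigma\Lambda_{12}(P'_z,\ a_1+a_2-P_z).$$
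Rows $1$ and $2$ lie within $o(r)$ of $\xi$. So (5), Cauchy's formula, and Cauchy–Schwarz give $|F(z)|\le m^{1+o(1)}$ for $|z-\xi|\le r$. The approximation of $F$ by $\sigma h'(2-h)$ follows from (14).

It remains to bound $F$ at the near rows. By (4), $F(\lambda_1)=F(\lambda_2)=0$. For any other near row $i$, set
$$u_1=\sigma P'_{\lambda_i},\qquad u_2=a_1-a_i,\qquad u_3=a_2-a_i.$$
Expanding and using $\Lambda_i(u_1)=0$ gives the identity
$$\Lambda_{12i}(u_1,u_2,u_3)=\Lambda_i(u_1)-\Lambda_{12}(u_1,\ a_1+a_2-a_i)=-F(\lambda_i).$$
By (4) and (16), $\Lambda_1(u_j)=O^*(1/m)$ for $j=1,2,3$. Then (14) gives $t(u_j)=O^*(1/m)$, and (15) yields $|F(\lambda_i)|\preceq m^{-3/2}$. ∎
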